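\documentclass{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Nc}{\mathcal{C}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Uniformly Near-Optimal Control of Locally Stabilizable Affine Systems with $n+1$ Anchored Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
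The value function of an optimal stabilization problem is a maximal control
Lyapunov function. It is generally nonsmooth, and no single smooth feedback
need be uniformly close to optimal. We consider smooth control-affine systems
on $\R^n$ with a compact convex input set, a positive coercive cost that is
convex in the input, and a local stabilizer whose cost is bounded by a Lyapunov
function. We prove that, on every sublevel set of the value function and for
every $\varepsilon>0$, one of $n+1$ static feedback laws, selected once from
the initial state, is $\varepsilon$-optimal. There, the value function is
uniformly approximated from above by the minimum of $n+1$ anchored neural
Lyapunov functions, each verifiable separately. For $n\ge2$, the number $n+1$
cannot be lowered, even for $\dot x=u$. If the data and the Hamiltonian are
smooth with bounds independent of $n$, and the local stabilizer is optimal near
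the origin, then $2n$ laws with Lipschitz constant
$O(n^2\varepsilon^{-2}\log^2(1/\varepsilon))$ suffice. We do not bound the size
of the networks.
\end{abstract}

\begin{IEEEkeywords}
Control Lyapunov functions, Hamilton--Jacobi--Bellman equation, neural
networks, optimal feedback, universal approximation.
\end{IEEEkeywords}

\section{Introduction}

A maximal Lyapunov function describes the whole domain of attraction of an
equilibrium \cite{Zubov1964,VannelliVidyasagar1985}. Liu \cite{Liu2026}
recently showed that, under homogeneous dominance, such a function can be
approximated on any sublevel set by a neural network that is \emph{anchored}
to a local Lyapunov function and is itself a strict Lyapunov function. In
controller design, the corresponding object is the optimal value function. It
is a control Lyapunov function that is proper on the null-controllable domain
\cite{CamilliGrueneWirth2008}, and it measures performance as well as
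stability. Two obstacles stand in the way of approximating it by certified
networks. First, it has ridges on which several optimal trajectories compete.
Near a ridge, a continuous feedback can be forced to hesitate between them,
and its loss then persists however large the network is. Second, a static
feedback has no memory. It is therefore not enough to assign good open-loop
plans to initial states: the plans must agree whenever they meet, and must
never enter a region in which the feedback interpolates between plans.

Existing results give up continuity, uniformity, or generality. Discontinuous
feedback can stabilize every asymptotically controllable system
\cite{CLSS1997}, and patchy feedback can be uniformly near-optimal for
minimum-time problems \cite{AnconaBressan2007}. Neural feedback has been
analyzed under continuity or differentiability assumptions on the optimal
solution \cite{KunischWalter2021,NakamuraZimmererEtAl2022}. For nonsmooth value
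functions, the closest result is that of Kunisch and V\'asquez-Varas
\cite{KunischVasquez2023}. Under a Lyapunov-type hypothesis, they obtain smooth
feedback that is near-optimal in $L^p$, $p<\infty$, when the value function is
semiconcave or H\"older continuous with exponent above $1/2$. Their uniform
estimates require it to be $C^1$ or semiconvex. Minima of smooth functions
\cite{McEneaney2006,KunischVasquez2026} and mixtures of experts
\cite{TangHauser2019} accommodate ridges, but do not come with a bound on the
number of pieces that is independent of the accuracy. Counting continuous rules
by topological means goes back to Farber's work on open-loop motion planning
\cite{Farber2003}; see \cite{BaryshnikovShapiro2014} for a related viewpoint on
stabilization.

We determine how many smooth feedback laws uniform near-optimality requires.
For control-affine systems with a compact convex input set, a positive coercive
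cost convex in the input, and a local anchor, $n+1$ laws suffice on every
sublevel set and for every accuracy (Theorem~\ref{thm:count}). No regularity of
the value function is assumed. For $n\ge2$, $n$ laws do not suffice even for
$\dot x=u$, which one smooth feedback stabilizes globally
(Proposition~\ref{prop:lower}). For uniformly regular data and a locally
optimal anchor, we also bound the gains; with $2n$ laws they are polynomial in
both $n$ and $1/\varepsilon$ (Theorem~\ref{thm:rates}). These results lead to a
semiglobal universal approximation theorem for maximal control Lyapunov
functions with $n+1$ separately verifiable heads (Theorem~\ref{thm:neural}).
The construction approximates the value function by a minimum of exact
solutions of one Hamilton--Jacobi--Bellman equation, each of which is smooth
wherever it is nearly minimal. We then shift these solutions by random
constants, a device borrowed from graph partitioning \cite{MillerPengXu2013}.

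\section{Problem Formulation and Preliminaries}
\label{sec:setting}

Consider
\begin{equation}
 \dot x=f(x,u)=f_0(x)+G(x)u,\qquad u\in\U,   \label{eq:system}
\end{equation}
where $x\in\R^n$, $f_0$ and $G$ are smooth, and $\U\subset\R^m$ is compact and
convex. Smooth means $C^\infty$, and $\norm{\cdot}$ denotes Euclidean and
induced operator norms. The null-controllable domain $\Nc$ consists of the
states from which some measurable input yields $x(t)\to0$. The value function
$V(x)$ is the infimum of
\[
 \int_0^\infty L(x(t),u(t))\,dt
\]
over these inputs, with $V=\infty$ outside $\Nc$. For a feedback $\kappa$, let
$J_\kappa(x)$ be the closed-loop cost, with $J_\kappa(x)=\infty$ if the solution
does not converge to the origin. Thus $J_\kappa\ge V$.

\begin{assumption}[Cost]
\label{ass:cost}
The function $L:\R^n\times\U\to[0,\infty)$ is continuous, convex in $u$, and
positive for $x\ne0$. For some $c_0>0$,
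\begin{equation}
 L(x,u)\ge c_0\norm{f(x,u)}/\norm{x},\qquad \norm{x}\ge1.  \label{eq:coercive}
\end{equation}
\end{assumption}

\begin{assumption}[Anchor]
\label{ass:anchor}
There are a continuous feedback $\kappa_0:\R^n\to\U$ and a positive definite,
proper function $V_0\in C^1(\R^n)$, both smooth away from the origin, such that
$f(0,\kappa_0(0))=0$ and, for some $b>0$,
\begin{equation}
 DV_0(x)f(x,\kappa_0(x))+L(x,\kappa_0(x))\le0
 \ \text{ if }V_0(x)\le b.                       \label{eq:anchor}
\end{equation}
\end{assumption}

Both assumptions are in force throughout. They imply that $\kappa_0$
asymptotically stabilizes the origin and that $V\le J_{\kappa_0}\le V_0$ on
$\{V_0\le b\}$. The anchor may come from the linearization or, as in
\cite{Liu2026}, from a homogeneous leading part. Neither structure is required.

A \emph{policy} is a pair $(\Oo,\kappa)$ with the following properties. The map
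$\kappa:\R^n\to\U$ equals $\kappa_0$ near the origin and is locally Lipschitz
away from it. The set $\Oo$ is an open neighborhood of the origin, $\kappa$ is
smooth on $\Oo\setminus\{0\}$, and every closed-loop solution starting in $\Oo$
remains in $\Oo$ and converges to the origin. We seek a small family of
policies such that every relevant initial state is served almost optimally by
one of them, without switching.

The first lemma is standard and shows that $V$ is maximal.

\begin{lemma}[Continuity and properness]
\label{lem:value}
The set $\Nc$ is open, $V$ is finite and continuous on $\Nc$, and every sublevel
set $\{V\le\ell\}$ is compact.
\end{lemma}

\begin{proof}
Finiteness follows by applying $\kappa_0$ once $V_0\le b$. By
\eqref{eq:coercive}, a trajectory that converges to the origin at cost at most
$\ell+1$ stays in the ball of radius $e^{(\ell+1)/c_0}$. Let
$0<a<\min\{1,b/2\}$. On the part of this ball where $V_0\ge a$, $L$ has a
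positive lower bound. Hence the trajectory reaches $\{V_0\le a\}$ within a time
depending only on $\ell$ and $a$. By Gronwall's inequality, there is
$\rho=\rho(\ell,a)>0$ such that the same input, applied from any state within
$\rho$ of the initial one, reaches $\{V_0\le2a\}$ at an additional cost of at
most $a$. Choosing the trajectory optimal within $a$ and finishing with
$\kappa_0$ gives
\[
 V(x)\le\ell,\ \norm{x'-x}\le\rho\quad\Longrightarrow\quad V(x')\le V(x)+4a .
\]
This proves openness, continuity, and closedness of the bounded sublevel sets.
\end{proof}

We use the following approximation theorem \cite{HornikEtAl1990}.

\begin{lemma}[Approximation with first derivatives]
\label{lem:uat}
On a compact set, every $h\in C^1(\R^n)$ is the uniform limit, together with
its first derivatives, of tanh networks with one hidden layer.
\end{lemma}

\section{Target Policies and Maximal Lyapunov Functions}
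\label{sec:target}

This section constructs the functions that the networks will approximate. Our
main theorem bounds the number of policies independently of the system, the
level, and the accuracy.

\begin{theorem}[Uniform near-optimality with $n+1$ policies]
\label{thm:count}
Under Assumptions~\ref{ass:cost} and~\ref{ass:anchor}, for all
$\ell,\varepsilon>0$ there are policies $(\Oo_i,\kappa_i)$, $i=1,\dots,n+1$,
such that
\[
 \{V\le\ell\}\subset\bigcup_{i=1}^{n+1}\Oo_i,\qquad
 J_{\kappa_i}\le V+\varepsilon\ \text{ on }\Oo_i .
\]
\end{theorem}

To obtain rates, we quantify the regularity of the data. The hypothesis below
places no condition on $V$.

\begin{assumption}[Regular data with bound $B\ge1$]
\label{ass:regular}\leavevmode
\begin{enumerate}
\item[(i)] $\U$ and $\{V_0\le b\}$ lie in the balls of radius $B$ about the
origin, $1/B\le b\le B$, and $L\ge1/B$ on $\{V_0\ge b/16\}$.
\item[(ii)] $L$ is smooth in $x$, with $x$-derivatives continuous in $(x,u)$.
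The maps $f_0,G,L$ and their $x$-derivatives up to order three are bounded by
$B$.
\item[(iii)] The Hamiltonian $\min_{u\in\U}\{p\cdot f(x,u)+L(x,u)\}$ is smooth
and is attained by a smooth map $u^*(x,p)$. Its derivatives up to order three,
and $Du^*$, are bounded by $B(1+\norm p)^3$.
\item[(iv)] $\kappa_0$ is $B$-Lipschitz. On $\{b/16\le V_0\le b\}$, the maps
$V_0$, $\kappa_0$, and $L(\cdot,\kappa_0(\cdot))$ are smooth, with derivatives
up to order three bounded by $B$.
\end{enumerate}
\end{assumption}

For instance, let $\U$ be the unit ball and $L=q(x)+1-\sqrt{1-\norm u^2}$. Then
$u^*=-G^\top p/\sqrt{1+\norm{G^\top p}^2}$, and (iii) follows from (ii) after
enlarging $B$ independently of the dimensions. Define the anchor error
\[
 \Delta_0=\max_{V_0\le b}(V_0-V).
\]
It vanishes when the anchor is optimal, that is, when $V_0=V$ on
$\{V_0\le b\}$. For smooth problems with a stabilizable linearization and a
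nondegenerate cost, such an anchor exists for small $b$ \cite{Lukes1969}.

\begin{theorem}[Number of policies versus gain]
\label{thm:rates}
Suppose in addition that Assumption~\ref{ass:regular} holds. Let
$0<\ell\le B$, $0<\varepsilon\le1/2$, and $N>n$. There are $N$ policies
$(\Oo_i,\kappa_i)$ whose domains cover $\{V\le\ell\}$, with
$J_{\kappa_i}\le V+\Delta_0+\varepsilon$ on $\Oo_i$. Each $\kappa_i$ is locally
$C$-Lipschitz on $\Oo_i$ and globally Lipschitz with constant
\begin{equation}
 \Gamma_N=\left(C\,\frac{n\log(1/\varepsilon)+\log N}{\varepsilon}
 \right)^{N/(N-n)},                                 \label{eq:gain}
\end{equation}
where $C$ depends only on $B$.
\end{theorem}

In particular, $\Gamma_{2n}=O(n^2\varepsilon^{-2}\log^2(1/\varepsilon))$. Along
the trajectories that are actually used, the local gain is independent of both
$n$ and $\varepsilon$.

Both theorems are reduced in Appendix~\ref{app:reduction} to one statement
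about the problem of reaching the anchor region. An \emph{exit problem with
bound $B\ge1$} consists of dynamics $\dot x=F(x,\alpha)$ affine in $\alpha$, a
running cost $\Lambda(x,\alpha)$ convex in $\alpha$, a compact convex input set
$\Z$ in the ball of radius $B$, and a nonempty target $\{\psi\le0\}$, subject to
the following conditions.
\begin{enumerate}
\item[(E1)] $F$ and $\Lambda$ are smooth in $x$. They and their $x$-derivatives
are continuous in $(x,\alpha)$, those up to order three are bounded by $B$, and
$\Lambda\ge1/B$.
\item[(E2)] $\Hh(x,p)=\min_{\alpha\in\Z}\{p\cdot F+\Lambda\}$ is smooth and is
attained by a smooth map $\alpha^*(x,p)$. The derivatives of $\Hh$ up to order
three, and $D\alpha^*$, are bounded by $B(1+\norm p)^3$.
\item[(E3)] $\psi$ is smooth, its derivatives of orders one to three are
bounded by $B$, and $\{\psi\le2\}$ lies in the ball of radius $B$. On the
\emph{collar} $\{|\psi|\le2\}$, $F$ and $\Lambda$ do not depend on $\alpha$,
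and $D\psi\,F\le-1/B$.
\end{enumerate}
For $\psi(x)\ge0$, let $v(x)$ be the least cost of reaching
$\Sigma=\{\psi=0\}$.

\begin{proposition}[Policies for an exit problem]
\label{prop:exit}
Consider an exit problem with bound $B$, and let $0<\ell\le B$,
$0<\varepsilon\le1/2$, and $N>n$. There are open sets
$E_1,\dots,E_N\subset\{\psi>1\}$ covering $\{\psi>1,\ v\le\ell\}$ and maps
$\alpha_i:\R^n\to\Z$ such that, with $C$ depending only on $B$:
\begin{enumerate}
\item[(a)] $\alpha_i$ is $\Gamma_N$-Lipschitz, and on $E_i$ it is smooth with
$\norm{D\alpha_i}\le C$;
\item[(b)] the solution of $\dot x=F(x,\alpha_i(x))$ from $x\in E_i$ stays in
$E_i$ until $\psi=1$ and reaches $\Sigma$ at cost at most $v(x)+\varepsilon$.
\end{enumerate}
\end{proposition}

Appendix~\ref{app:exit} contains the proof. The idea is to penalize the squared
distance of the exit point from a prescribed $y\in\Sigma$. The resulting value
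function $W_y$ turns out to be smooth wherever it is close to $v$. Since all
$W_y$ share one running cost, the lead of the smallest among finitely many
cannot shrink along its own optimal trajectories. After random shifts, that
lead is below $\delta$ at a given state with probability $O(\delta)$. For $N$
independent shifts the probability is $O(\delta^N)$, while only
$O(\delta^{-n})$ states need to be inspected.

Each policy has a maximal Lyapunov function on its own domain that nearly
equals its cost on a prescribed compact set. The proof adapts the locally
matched cost of \cite{Liu2026}.

\begin{lemma}[Locally matched cost certificate]
\label{lem:target}
Let $(\Oo,\kappa)$ be a policy, $K\subset\Oo$ compact, and $\varepsilon>0$.
There is $S\in C^1(\Oo)$ with compact sublevel sets such that $S=2V_0$ near the
origin, $S\ge J_\kappa$ on $\Oo$, $S\le J_\kappa+\varepsilon$ on $K$, and
\begin{equation}
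 DS(x)f(x,\kappa(x))+L(x,\kappa(x))<0,\quad x\in\Oo\setminus\{0\}.
 \label{eq:super}
\end{equation}
\end{lemma}

\begin{proof}
Write $X=f(\cdot,\kappa(\cdot))$, with flow $\phi$. Choose
$0<c<\min\{\varepsilon/8,b/2\}$ so that $\{V_0\le2c\}\subset\Oo$ and
$\kappa=\kappa_0$ on this set. All solutions from $K$ reach $\{V_0\le c\}$ by a
common time $T\ge1$. The union $\widehat K$ of these solutions and
$\{V_0\le2c\}$ is therefore compact in $\Oo$. Take a smooth proper function
$\beta:\Oo\to[0,\infty)$ that vanishes near $\widehat K$, and a smooth $q$ with
\[
 0<q-L(\cdot,\kappa)-|D\beta\,X|<\varepsilon/(2T)\quad\text{on }\Oo .
\]
Let $\lambda$ be a smooth cutoff equal to one on $\{V_0\le c\}$ and zero on
$\{V_0\ge2c\}$, and set
\[
 \omega=-2\lambda DV_0X+(1-\lambda)q,\quad
 S(x)=\int_0^\infty\!\omega(\phi(t,x))\,dt .
\]
Then $S=2V_0$ on $\{V_0\le c\}$. Near any other point,
$S(x)=\int_0^t\omega(\phi(s,x))\,ds+2V_0(\phi(t,x))$ for a fixed $t$ with
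$0<V_0(\phi(t,x))<c$. Hence $S$ is $C^1$ and $DS\,X=-\omega$. By
\eqref{eq:anchor}, $\omega>L(\cdot,\kappa)$ away from the origin, which gives
\eqref{eq:super} and $S\ge J_\kappa$. Also $\omega\ge|D\beta\,X|$, so
$S\ge\beta$ and the sublevel sets are compact. On $K$, the two terms of
$\omega$ contribute at most $4c$ and $J_\kappa+\varepsilon/2$, respectively.
\end{proof}

\section{Anchored Neural Architecture and Universal Approximation}
\label{sec:universal}

A \emph{head} consists of a number $r\in(0,b]$ and tanh networks
$N_\theta:\R^n\to\R$ and $M_\theta:\R^n\to\R^m$. It defines
\begin{equation}
 \begin{aligned}
 s_r(x)&=\tanh\bigl(\max\{V_0(x)-r,0\}^2\bigr),\\
 H_\theta(x)&=2V_0(x)\exp\bigl(s_r(x)N_\theta(x)\bigr),\\
 \kappa_\theta(x)&=\Pi_\U\bigl(\kappa_0(x)+s_r(x)M_\theta(x)\bigr),
 \end{aligned}                                      \label{eq:architecture}
\end{equation}
where $\Pi_\U$ is the projection onto $\U$. The multiplicative form is taken
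from \cite{Liu2026}. The gate $s_r$ takes the place of homogeneous dominance.
For every choice of weights, $H_\theta$ is $C^1$, positive definite, and
proper, and $\kappa_\theta$ respects the input constraint. Moreover,
\eqref{eq:anchor} gives
\begin{equation}
 DH_\theta f(\cdot,\kappa_\theta)+L(\cdot,\kappa_\theta)<0
 \quad\text{on }\{0<V_0\le r\}.                     \label{eq:local}
\end{equation}

Let $\D$ be a compact neighborhood of the origin. A head is \emph{certified at
level $\ell$ on $\D$} if
\begin{gather}
 \begin{aligned}
 &x\in\D,\ V_0(x)\ge r,\ H_\theta(x)\le\ell\\
 &\quad\Longrightarrow
 DH_\theta(x)f(x,\kappa_\theta(x))+L(x,\kappa_\theta(x))<0,
 \end{aligned}                                      \label{eq:shell}\\
 x\in\partial\D\ \Longrightarrow\ H_\theta(x)>\ell .  \label{eq:boundary}
\end{gather}
We write $\Omega_\theta=\{x\in\D:H_\theta(x)\le\ell\}$.

\begin{theorem}[Semiglobal universality with $n+1$ heads]
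\label{thm:neural}
Under Assumptions~\ref{ass:cost} and~\ref{ass:anchor}, let
$0<\varepsilon<\ell$, and let $\D$ be compact with
$\{V\le\ell\}\subset\operatorname{int}\D$. There are heads
$\theta_1,\dots,\theta_{n+1}$, each certified at level $\ell$ on $\D$, such that
\begin{equation}
 \{V\le\ell-\varepsilon\}\subset\bigcup_i\Omega_{\theta_i}\subset\{V\le\ell\}.
 \label{eq:sandwich}
\end{equation}
If $V(x)\le\ell-\varepsilon$ and $i$ minimizes $H_{\theta_i}(x)$, then
\begin{equation}
 V(x)\le J_{\kappa_{\theta_i}}(x)\le H_{\theta_i}(x)\le V(x)+\varepsilon .
 \label{eq:uniform}
\end{equation}
\end{theorem}

The proof appears in Appendix~\ref{app:neural}. Taking $\ell=1,2,\dots$ and
$\varepsilon=1/(2\ell)$ gives nested certified regions that exhaust $\Nc$,
while $\min_iH_{\theta_i}\to V$ uniformly on compact subsets of $\Nc$. The
number of heads stays fixed.

\section{Verification}
\label{sec:verification}

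Conditions \eqref{eq:shell} and \eqref{eq:boundary} concern one head at a time.
They involve neither $V$ nor generalized gradients, and they impose no
compatibility between heads.

\begin{proposition}[Soundness of a certified head]
\label{prop:verification}
If a head is certified at level $\ell$ on $\D$, then $\Omega_\theta$ is
positively invariant under $\kappa_\theta$, all solutions in it converge to the
origin, and $V\le J_{\kappa_\theta}\le H_\theta$ on $\Omega_\theta$.
\end{proposition}

\begin{proof}
By \eqref{eq:boundary}, $\Omega_\theta$ is a compact subset of
$\operatorname{int}\D$. By \eqref{eq:local} and \eqref{eq:shell},
$\frac{d}{dt}H_\theta<-L<0$ along solutions in $\Omega_\theta\setminus\{0\}$.
Invariance and convergence follow from Lyapunov's theorem, and integration
gives the cost bound.
\end{proof}

Both conditions are strict inequalities on compact sets, so they have a
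positive margin whenever they hold. For data given by elementary functions,
this is the type of query handled by solvers such as dReal
\cite{GaoEtAl2013}. Theorem~\ref{thm:neural} states that $n+1$ such checks are
complete for certifying upper bounds on the optimal cost, to any accuracy, on
compact subsets of $\Nc$.

\section{Examples}
\label{sec:examples}

The two examples are analytical. The first shows that the count is exact, and
the second that the affine structure cannot simply be omitted.

\begin{example}[A fully actuated system]
\label{ex:lower}
Let $n\ge2$, let $\dot x=u$ with $\norm u\le1$, and let
\[
 L(x,u)=\sqrt{1+c(x)^2}-\sqrt{1-\norm u^2}.
\]
By Cauchy--Schwarz, $L\ge c(x)\norm u$, with equality at speed
$c/\sqrt{1+c^2}$. Hence $V$ is the distance to the origin for the length
element $c(x)\norm{dx}$.

To define $c$, put $y=x-e$, and choose $e$ so that the cube
$Q=\{\norm y_\infty\le2\sqrt n+3\}$ does not contain $x=0$. Let
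\[
 K=\{\norm y_\infty\le1\},\qquad Z_\sigma=\{y=s\sigma:s\ge2\}
\]
for $\sigma\in\{-1,1\}^n$, and set $\zeta=1/(10\sqrt n)$. Choose
$c:\R^n\to[0,1]$, smooth and positive away from the origin, such that:
\begin{itemize}
\item $c=\norm x$ near the origin and $c=1$ outside a compact set;
\item $c=1$ at all points of $Q$ at distance at least $\zeta$ from every ray
$Z_\sigma$;
\item the tip of each ray is joined to the origin by a path of $c$-length at
most $\zeta$.
\end{itemize}
This is possible because the complement of $Q$ is connected: follow each ray
out of $Q$, continue to the origin, and make $c$ small along these paths.

Assumptions~\ref{ass:cost}, \ref{ass:anchor}, and~\ref{ass:regular} hold with
$V_0=\norm x^2/2$, $\kappa_0=-x/\sqrt{1+\norm x^2}$, small $b$, and some $B$.
This anchor is optimal near the origin, and $\kappa_0$ is globally stabilizing.
\end{example}

\begin{proposition}[Necessity of $n+1$ feedback laws]
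\label{prop:lower}
In Example~\ref{ex:lower}, let $\kappa_1,\dots,\kappa_N$ be locally Lipschitz
away from the origin. If $\min_iJ_{\kappa_i}\le V+1/(2\sqrt n)$ on $K$, then
$N\ge n+1$.
\end{proposition}

\begin{proof}
For $x\in K$, the Euclidean distance to $Z_\sigma$ is $\norm{y-2\sigma}$. Let
$d(x)\le2\sqrt n$ be the least of these distances, so that
$V(x)\le d(x)+\zeta$. Let $O_{i,\sigma}$ consist of those $x\in K$ for which
some initial arc of the $\kappa_i$-solution has Euclidean length less than
$d(x)+1/\sqrt n$ and ends at distance less than $2\zeta$ from $Z_\sigma$. Such
arcs stay inside $Q$, and continuous dependence makes $O_{i,\sigma}$ open in
$K$.

These sets cover $K$. Indeed, suppose $J_{\kappa_i}(x)\le V(x)+1/(2\sqrt n)$,
and follow the solution until it first reaches $\partial Q$ or comes within
$\zeta$ of a ray. Along this arc $c=1$, so its length is at most
$d(x)+\zeta+1/(2\sqrt n)<d(x)+1/\sqrt n$. It is too short to reach
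$\partial Q$, and hence it ends near a ray.

For fixed $i$, the sets $O_{i,\sigma}$ are disjoint. Distinct rays are at least
$4$ apart, so an arc that approaches two of them has length at least
$d(x)+4-6\zeta$.

Finally, $O_{i,\sigma}$ misses each face $y_k=-\sigma_k$. On that face,
reversing $\sigma_k$ lowers $\norm{y-2\sigma}^2$ by $8$. Both distances are at
most $3\sqrt n$, so
\[
 \norm{y-2\sigma}-2\zeta\ge d(x)+\frac{4}{3\sqrt n}-2\zeta>d(x)+\frac1{\sqrt n}.
\]
Lebesgue's covering theorem \cite{HurewiczWallman1941} states that, if finitely
many open sets cover an $n$-cube and none meets two opposite faces, then some
point belongs to $n+1$ of them. These sets have distinct indices $i$.
\end{proof}

Thus, for $n\ge2$, the number $n+1$ is optimal in Theorems~\ref{thm:count}
and~\ref{thm:neural}, and the condition $N>n$ is necessary in
Theorem~\ref{thm:rates}.

\begin{example}[A nonaffine system]
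The following is an instance of the obstruction in \cite{SontagSussmann1980}.
Let
\[
 \dot x=-xu(u+x^2-2),\qquad u\in[-1,1].
\]
The input $u=-1$ is locally stabilizing and decreases $|x|$ when $0<x^2<3$. The
input $u=1$ decreases $|x|$ when $x^2>1$. Hence $\Nc=\R$. A continuous feedback
that steers $x=2$ to the origin must be positive at $x=2$ and negative at
$x=1/2$. It then vanishes in between and creates an equilibrium, a
contradiction. No family of policies covers $x=2$.
\end{example}

\section{Conclusion}

For control-affine systems satisfying Assumptions~\ref{ass:cost}
and~\ref{ass:anchor}, $n+1$ static feedback laws are uniformly near-optimal on
any sublevel set of the value function, and for $n\ge2$ no smaller number works
in general. The same number of anchored neural heads approximates the maximal
control Lyapunov function with separately verifiable cost bounds. For regular
data and a locally optimal anchor, $2n$ laws have gains polynomial in the
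dimension and the inverse accuracy.

The results require a continuous local stabilizer, which excludes systems that
violate Brockett's condition \cite{Brockett1983}. They do not remove the curse
of dimensionality from representation or verification, since the construction
uses up to $(C/\varepsilon)^{n/2}$ smooth pieces. We do not know whether the
exponent in \eqref{eq:gain} is optimal.

\appendices

\section{Proof of Proposition~\ref{prop:exit}}
\label{app:exit}

In this appendix, $C$, $C_j$, and $r_j$ denote positive constants that depend
only on $B$, and $C$ may change from line to line. All derivative estimates are
in operator norms and therefore do not involve $n$.

For $y\in\Sigma$, let $W_y$ be the value function obtained by adding the
terminal cost $\norm{Y-y}^2$, where $Y\in\Sigma$ is the exit point. Then
$v\le W_y\le v+4B^2$. Let $W$ denote either $v$ or one of the $W_y$.

\subsection{Optimal trajectories}

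The first step is the usual semiconcavity argument for exit problems
\cite{CannarsaSinestrari2004}. In the collar the dynamics are uncontrolled and
cross the levels of $\psi$ transversally. Hence $W$ agrees on $\{0\le\psi<2\}$
with a smooth function $w$ on $\{|\psi|<2\}$ that satisfies
$Dw\,F+\Lambda=0$. By (E1), (E3), and the implicit function theorem, $w$ has
derivatives up to order three bounded by $C$, and the exit point is a smooth
function of the state with derivative bounded by $C$.

Suppose that $\psi(x)\ge3/4$ and $v(x)\le4B$. Since $\Lambda\ge1/B$, minimizing
trajectories have duration at most $C$. The dynamics are affine and the cost is
convex on a compact convex input set, so an optimal input $\alpha(\cdot)$ for
$W(x)$ exists by Filippov's theorem \cite{Cesari1983}. Let $t$ be the first
time at which $\psi=1/2$ along its trajectory.

For $x'$ near $x$, apply $\alpha(\cdot)$ on $[0,t]$ and then follow the collar
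flow. Denote the total cost by $\Phi(x')$. By Gronwall's inequality, there is
$r_0$ such that, for $\norm{x'-x}\le2r_0$, this trajectory is admissible and
\begin{equation}
 W(x')\le\Phi(x')\le W(x)+p\cdot(x'-x)+C\norm{x'-x}^2 .   \label{eq:upper}
\end{equation}
Its exit point is within $C\norm{x'-x}$ of the original one. Here
$p=\nabla\Phi(x)$ is the initial value of the adjoint vector $p(\cdot)$ with
$p(t)=\nabla w(x(t))$, and $\norm{p(\cdot)}\le C$.

The input minimizes $\int_0^t\Lambda+w(x(t))$ among inputs whose trajectories
are uniformly close to $x(\cdot)$. The maximum principle for strong local
minimizers with a free endpoint \cite{Vinter2000} shows that $\alpha(s)$
minimizes $p(s)\cdot F+\Lambda$ for almost every $s$. The smooth function $\Hh$
touches $p\cdot F(x,\alpha(s))+\Lambda(x,\alpha(s))$ from below at
$(x(s),p(s))$, so their gradients agree there. Consequently,
\begin{equation}
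 \dot x=\Hh_p,\qquad\dot p=-\Hh_x,\qquad\Lambda=\Hh-p\cdot\Hh_p .
 \label{eq:hamilton}
\end{equation}
In the collar, differentiating $Dw\,F+\Lambda=0$ shows that $(x,\nabla w(x))$
solves the same system. Every optimal trajectory is therefore the projection of
the backward orbit of \eqref{eq:hamilton} through $(Y,\nabla w(Y))$.

Set $D=\{\psi\ge1,\ v\le3B\}$. After decreasing $r_0$, \eqref{eq:upper} applies
to any two points of the ball of radius $r_0$ about a point of $D$. On such a
ball, $v$ and all $W_y$ are $C_0$-Lipschitz, with $C_0\ge1$.

\subsection{Smoothness of nearly minimal value functions}

\begin{lemma}
\label{lem:sheet}
There is $r\in(0,r_0]$, depending only on $B$, with the following property. If
$x\in D$ and $W_y(x)\le v(x)+r^2$, then $W_y$ is smooth on the open ball of
radius $r$ about $x$, with $\norm{D^2W_y}\le C$. Every optimal trajectory from
a point $x'$ of this ball has initial adjoint vector $\nabla W_y(x')$.
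\end{lemma}

\begin{proof}
Write $W=W_y$. The constants below do not depend on $r$, which is fixed at the
end. Let $\norm{x'-x}\le r$. Fix an optimal trajectory from $x$ and take any
optimal trajectory from $x'$. Denote their exit points by $Y,Y'$, their exit
times by $\tau,\tau'$, and their initial adjoint vectors by $p,p'$.

\emph{Step 1: the exit point controls the trajectory.} We claim that, for
$0\le s\le\min\{\tau,\tau'\}$,
\begin{multline}
 |\tau-\tau'|+\norm{x(s)-x'(s)}+\norm{p(s)-p'(s)}\\
 \le C(\norm{Y-Y'}+r).                              \label{eq:compare}
\end{multline}
The claim is symmetric, so assume $\tau\le\tau'$. We have
$\norm{\nabla w(Y)-\nabla w(Y')}\le C\norm{Y-Y'}$. For nearby points this holds
because the segment joining them lies in the collar, and for distant points
because $\nabla w$ is bounded. The Hamiltonian field is $C$-Lipschitz on the
convex region of bounded $p$ that contains both orbits. At equal backward times
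up to $\tau$, the orbits are thus within $C\norm{Y-Y'}$ of each other. By
\eqref{eq:hamilton}, so are their accumulated costs, including the terminal
costs. The remaining part of the primed trajectory costs at least
$(\tau'-\tau)/B$. Since $|W(x)-W(x')|\le C_0r$, we obtain
$\tau'-\tau\le C(\norm{Y-Y'}+r)$. The Hamiltonian field is bounded along the
orbits, and \eqref{eq:compare} follows.

\emph{Step 2: the exit point moves by at most $Cr$.} Since
$W(x)\ge v(x)+\norm{Y-y}^2$, we have $\norm{Y-y}\le r$. Use the primed input
from $x$, as in \eqref{eq:upper}. The resulting trajectory exits at a point
$Y''$ with $\norm{Y''-Y'}\le Cr$, and its running cost is at least
$v(x)\ge W(x)-r^2$. Two applications of \eqref{eq:upper} give
\begin{align*}
 W(x)-r^2+\norm{Y''-y}^2
 &\le W(x')+p'\cdot(x-x')+Cr^2\\
 &\le W(x)+\norm{p-p'}r+Cr^2 .
\end{align*}
By \eqref{eq:compare}, $\norm{Y''-y}^2\le Cr\norm{Y-Y'}+Cr^2$. The triangle
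inequality now yields
\[
 \norm{Y-Y'}\le Cr+\sqrt{Cr\norm{Y-Y'}},
\]
and hence $\norm{Y-Y'}\le Cr$.

\emph{Step 3: inversion.} Let $t$ be the time at which the unprimed trajectory
has $\psi=1/2$, and let $z=x(t)$. Since $\tau-t\ge1/(2B^2)$, Steps 1 and 2 show
that, for small $r$, the point $z'=x'(t)$ is defined and satisfies
\[
 \norm{z'-z}<C_1r .
\]
In particular, $z'$ lies in the collar and $p'(t)=\nabla w(z')$.

Let $(X(\xi),P(\xi))$ be obtained by flowing $(\xi,\nabla w(\xi))$ backward
under \eqref{eq:hamilton} for time $t$. By (E2) and Gronwall's inequality, $X$
and $P$ are smooth for $\norm{\xi-z}\le r_1$, with first and second derivatives
bounded by $C_2$. Fix $r$ so that also $C_1r\le r_1$ and $C_2C_1^2r\le1/4$. We
have $X(z)=x$, $X(z')=x'$, and $P(z')=p'$.

Let $\sigma$ be the least singular value of $DX(z)$. Choose a unit vector $e$
with $\norm{DX(z)^\top e}=\sigma$, and take $x'=x+re$. Taylor's formula gives
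\[
 r=e\cdot(X(z')-X(z))\le\sigma C_1r+\tfrac12C_2C_1^2r^2,
\]
so $\sigma\ge3/(4C_1)$. On the ball $\norm{\xi-z}<C_1r$,
\[
 \norm{DX(\xi)-DX(z)}\le C_2C_1r\le1/(4C_1).
\]
Hence $X$ is a diffeomorphism of this ball onto its image, with
$\norm{DX^{-1}}\le2C_1$. For every $x'$ within $r$ of $x$ and every optimal
trajectory from $x'$, it follows that $p'=P(X^{-1}(x'))$. This is a smooth
function of $x'$ with derivative bounded by $2C_1C_2$. Applying
\eqref{eq:upper} in both directions identifies it with $\nabla W$.
\end{proof}

\subsection{Random shifts}

We may assume $\varepsilon\le r^2$, since this only changes $C$ in
\eqref{eq:gain}. Choose $y_1,\dots,y_M\in\Sigma$, with
$2\le M\le(C/\varepsilon)^{n/2}$, such that every point of $\Sigma$ is within
$\sqrt{\varepsilon/2}$ of one of them. Writing $W_j=W_{y_j}$, we have
\begin{equation}
 v\le\min_jW_j\le v+\varepsilon/2 .                  \label{eq:net}
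\end{equation}
Let $\xi_{ij}$, for $i\le N$ and $j\le M$, be independent exponential random
variables with mean
\[
 \eta=\frac{\varepsilon}{2\log(2NM)} .
\]
With probability at least $1/2$, all $\xi_{ij}$ are at most $\varepsilon/2$.

Where $v$ is finite, let $w_i(x)$ be the smallest of the numbers
$W_j(x)-\xi_{ij}$, and call a minimizing $j$ the \emph{winner}. Let
$\gamma_i(x)$ be the gap between the smallest and the second smallest of these
numbers. For fixed $x$ and $s>0$,
\begin{equation}
 \Pr\{\gamma_i(x)\le s\}\le s/\eta .                  \label{eq:gap}
\end{equation}
This is the estimate used in \cite{MillerPengXu2013}. To prove it, condition on
all shifts other than $\xi_{ij}$. There is a real number $h$ such that $j$ wins
strictly when $\xi_{ij}>h$, and wins with gap greater than $s$ when
$\xi_{ij}>h+s$. For every $h$,
\[
 \Pr\{\xi_{ij}>h+s\}\ge e^{-s/\eta}\Pr\{\xi_{ij}>h\}.
\]
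Ties have probability zero, so summing over $j$ gives
$\Pr\{\gamma_i(x)>s\}\ge e^{-s/\eta}\ge1-s/\eta$.

The set $K=\{\psi>1,\ v\le\ell\}$ is contained in $D$. It lies in a ball of
radius $C$, because both speed and duration are bounded. For $0<\delta\le r$,
it therefore has a subset of at most $(C_3/\delta)^n$ points that is
$\delta/(2C_0)$-dense in it, with $C_3\ge1$. By \eqref{eq:gap} and
independence, the probability that some point of this subset has
$\gamma_i\le2\delta$ for all $i$ is at most
\[
 (C_3/\delta)^n(2\delta/\eta)^N .
\]
This is less than $1/2$ for
\begin{equation}
 \delta=\bigl(\eta/(4C_3)\bigr)^{N/(N-n)},            \label{eq:delta}
\end{equation}
and this choice satisfies $\delta\le r$ once $C_3$ is large enough. We can thus
fix shifts, all at most $\varepsilon/2$, for which every point of the subset
has $\gamma_i>2\delta$ for some $i$. Each $\gamma_i$ is $2C_0$-Lipschitz on the
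$r_0$-balls about points of $D$. Hence every $x\in K$ has $\gamma_i(x)>\delta$
for some $i$.

\subsection{The feedback laws}

Define
\[
 E_i=\{\psi>1,\ w_i<\ell+1,\ \gamma_i>\delta\}.
\]
By \eqref{eq:net}, $|w_i-v|\le\varepsilon/2$. Thus the sets $E_i$ lie in $D$,
are open, and cover $K$. At $x\in E_i$ the winner $j$ is unique and locally
constant, and
\begin{equation}
 W_j(x)=w_i(x)+\xi_{ij}\le v(x)+\varepsilon .         \label{eq:winner}
\end{equation}
Lemma~\ref{lem:sheet} applies, and we set
\[
 \alpha_i(x)=\alpha^*(x,\nabla W_j(x)),\qquad x\in E_i .
\]
This map is smooth, with $\norm{D\alpha_i}\le C$.

Follow an optimal trajectory for $W_j$ from $x\in E_i$, and let $I(s)$ be its
accumulated running cost. Dynamic programming gives
\begin{align*}
 W_j(x(s))&=W_j(x)-I(s),\\
 W_k(x(s))&\ge W_k(x)-I(s)\qquad\text{for all }k .
\end{align*}
Hence $j$ remains the winner, $\gamma_i$ does not decrease, and $w_i$
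decreases. The trajectory stays in $E_i$ while $\psi>1$. Its tails are optimal,
so Lemma~\ref{lem:sheet} gives $p(s)=\nabla W_j(x(s))$ during that time. By
\eqref{eq:hamilton}, it is the closed-loop solution for $\alpha_i$ and has the
same running cost. In the collar the input has no effect. Together with
\eqref{eq:winner}, this proves (b).

Finally, let $x,x'\in E_i$. If $\norm{x-x'}<\delta/(2C_0)$, the two points have
the same winner, and Lemma~\ref{lem:sheet} gives
$\norm{\alpha_i(x)-\alpha_i(x')}\le C\norm{x-x'}$. Otherwise,
\[
 \norm{\alpha_i(x)-\alpha_i(x')}\le2B\le(4BC_0/\delta)\norm{x-x'} .
\]
Kirszbraun's theorem \cite[2.10.43]{Federer1969} extends $\alpha_i$ to $\R^n$
without increasing its Lipschitz constant $C/\delta$. Projection onto $\Z$ does
not increase it either. Since $\log M\le Cn\log(1/\varepsilon)$,
\eqref{eq:delta} gives (a).\qed

\section{Proofs of Theorems~\ref{thm:count} and~\ref{thm:rates}}
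\label{app:reduction}

For $0<a\le b/8$, let $\psi$, $\chi$, and $\varrho$ be fixed smooth
nondecreasing functions of $V_0/a$ such that:
\begin{itemize}
\item $\psi=V_0/a-4$ on $\{a\le V_0\le7a\}$, and $\psi$ is constant on each of
$\{V_0\le a/2\}$ and $\{V_0\ge8a\}$;
\item $\chi=0$ on $\{V_0\le6a\}$ and $\chi=1$ on $\{V_0\ge7a\}$;
\item $\varrho=0$ on $\{V_0\le a\}$ and $\varrho=1$ on $\{V_0\ge2a\}$.
\end{itemize}
Then $\Sigma=\{V_0=4a\}$, the collar is $\{2a\le V_0\le6a\}$, and
$\{\psi>1\}=\{V_0>5a\}$.

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Take $a=b/8$ and $\Z=\U$, and define
\begin{align*}
 F&=\varrho\,[(1-\chi)f(x,\kappa_0)+\chi f(x,\alpha)],\\
 \Lambda&=\varrho\,[(1-\chi)L(x,\kappa_0)+\chi L(x,\alpha)]+1-\varrho .
\end{align*}
The map $u^*$ minimizes $p\cdot F+\Lambda$. In the collar, \eqref{eq:anchor}
gives $D\psi\,F\le-1/(aB)$. Assumption~\ref{ass:regular} thus yields
(E1)--(E3) with a bound depending only on $B$.

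We claim that
\begin{equation}
 v+4a\le V+\Delta_0\quad\text{on }\{V_0\ge4a\}.       \label{eq:vV}
\end{equation}
If $V_0(x)\le7a$, the input $\alpha=\kappa_0$ gives
$v(x)+4a\le V_0(x)\le V(x)+\Delta_0$. From any other state, a trajectory of
\eqref{eq:system} is a trajectory of the exit problem, with the same cost,
until it first reaches $\{V_0=7a\}$. Dynamic programming then gives
\eqref{eq:vV}.

Apply Proposition~\ref{prop:exit} at level $\ell+b$, and set
\[
 \kappa_i=(1-\chi)\kappa_0+\chi\alpha_i,\qquad \Oo_i=E_i\cup\{V_0<6a\}.
\]
By \eqref{eq:vV} and $\Delta_0\le b$, these sets cover $\{V\le\ell\}$. On
$\{V_0\ge4a\}$, affinity gives $f(x,\kappa_i)=F(x,\alpha_i)$, and convexity
gives $L(x,\kappa_i)\le\Lambda(x,\alpha_i)$. Hence $(\Oo_i,\kappa_i)$ is a
policy, and on $E_i$,
\[
 J_{\kappa_i}\le v+\varepsilon+4a\le V+\Delta_0+\varepsilon .
\]
On $\{V_0<6a\}$, we have $J_{\kappa_i}\le V_0\le V+\Delta_0$. The Lipschitz
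bounds follow from Proposition~\ref{prop:exit}(a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
We regularize the Hamiltonian by an entropy term. Let
$a=\min\{\varepsilon/11,b/8,1/2\}$. Choose $R\ge e^{(\ell+1)/c_0}$ so that the
ball of radius $R$ contains $\{V_0\le b\}$. Multiply $\varrho$ by a compactly
supported cutoff equal to one for $\norm x\le R+1$, and keep the notation
$\varrho$.

Take $u_1,\dots,u_k\in\U$ and $\vartheta>0$, to be chosen below, and write
$u_0=\kappa_0(x)$. Choose smooth $L_0,\dots,L_k$ with
$0\le L_j(x)-L(x,u_j)\le\vartheta$ on $\operatorname{supp}\varrho$. For $\alpha$
in the probability simplex $\Z\subset\R^k$, put
\begin{align*}
 u(x,\alpha)&=(1-\chi)\kappa_0+\chi\textstyle\sum_{j=1}^k\alpha_ju_j,\\
 \widetilde L(x,\alpha)&=\textstyle\sum_{j=1}^k\alpha_j
 \bigl(L_j(x)+\vartheta\log(k\alpha_j)\bigr),\\
 F(x,\alpha)&=\varrho f(x,u(x,\alpha)),\\
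 \Lambda(x,\alpha)&=\varrho\,[(1-\chi)L_0+\chi\widetilde L]+1-\varrho .
\end{align*}
The sum $\sum_j\alpha_j\log(k\alpha_j)$ is convex and lies in $[0,\log k]$.
Convexity of $L$ therefore gives
\begin{equation}
 \varrho(x)L(x,u(x,\alpha))\le\Lambda(x,\alpha).      \label{eq:dominate}
\end{equation}
A minimizer of $p\cdot F+\Lambda$ is
\[
 \alpha_j^*\propto\exp\bigl(-(p\cdot f(x,u_j)+L_j(x))/\vartheta\bigr).
\]
We multiply these exponents by a compactly supported cutoff equal to one on
$\operatorname{supp}\varrho$, which preserves minimality. Both $\alpha^*$ and
$\Hh$ are smooth. The set $\operatorname{supp}\varrho$ is compact and avoids
the origin, so (E1)--(E3) hold for some finite $B$.

We next choose the parameters so that
\begin{equation}
 v\le V+6a\quad\text{on }\{V\le\ell,\ V_0\ge4a\}.     \label{eq:regularized}
\end{equation}
From a state in this set, follow an input of cost at most $V(x)+a$ until
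$V_0\le7a$. Then apply $\kappa_0$ until $V_0=3a$. This arc stays in the ball of
radius $R$ and costs at most $V(x)+5a$. Its duration is at most some $T$
independent of $x$, $k$, and $\vartheta$. With its input denoted by $u(t)$, it
solves $\dot x=f(x,(1-\chi)\kappa_0+\chi u(t))$.

Replace $u(t)$ by a nearest point among $u_1,\dots,u_k$, that is, by a vertex
of $\Z$. Suppose that these points are sufficiently dense in $\U$. By
Gronwall's inequality and uniform continuity, the new arc stays in
$\{\varrho=1\}$ and crosses $\Sigma$, and the integral of
$(1-\chi)L(x,\kappa_0)+\chi L(x,u)$ changes by at most $a/2$. Choosing
$\vartheta$ with $\vartheta(1+\log k)T\le a/2$ proves \eqref{eq:regularized}.

Enlarge $B$ to exceed $\ell+6a$. Apply Proposition~\ref{prop:exit} with
$N=n+1$, level $\ell+6a$, and accuracy $a$, and set
\[
 \kappa_i(x)=u(x,\alpha_i(x)),\qquad\Oo_i=E_i\cup\{V_0<6a\}.
\]
These sets cover $\{V\le\ell\}$. Points with $\varrho=0$ are rest points of
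$F$, so $\varrho>0$ along each closed-loop trajectory from $E_i$ to $\Sigma$.
After the time change $dt'=\varrho\,dt$, it solves \eqref{eq:system} with
feedback $\kappa_i$. By \eqref{eq:dominate}, its cost is at most its cost in
the exit problem. Thus $(\Oo_i,\kappa_i)$ is a policy and
$J_{\kappa_i}\le v+5a$ on $E_i$.

The bound \eqref{eq:regularized} is available only on $\{V\le\ell\}$, so
consider a point $x\in E_i$ with $V(x)>\ell$. To exclude any loss there, shrink
$E_i$ to the subset on which the closed-loop exit cost is less than $\ell+8a$.
That cost is continuous and decreases along solutions, and it is at most
$\ell+7a$ on $E_i\cap\{V\le\ell\}$. The smaller sets are therefore still open,
retain property (b), and give the same cover. At a remaining point with
$V(x)>\ell$, the cost is less than $\ell+8a+4a\le V(x)+12a$. At a point of
$E_i$ with $V(x)\le\ell$, it is at most $V(x)+11a$ by
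\eqref{eq:regularized}. On $\{V_0<6a\}$ it is less than $6a$. Hence
$J_{\kappa_i}\le V+12\varepsilon/11$ on $\Oo_i$. Applying the construction with
$11\varepsilon/12$ in place of $\varepsilon$ completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:neural}}
\label{app:neural}

\begin{proof}
Apply Theorem~\ref{thm:count} with accuracy $\varepsilon/3$. By compactness,
$\{V\le\ell-\varepsilon\}$ is a union of compact sets $K_i\subset\Oo_i$.
Lemma~\ref{lem:target} provides functions $S_i$ with $S_i\ge V$ on $\Oo_i$ and
$S_i\le V+2\varepsilon/3$ on $K_i$.

Let $\varpi$ be smooth and nondecreasing, equal to the identity on $[0,\ell+1]$
and constant on $[\ell+2,\infty)$. Put $T_i=\varpi(S_i)$ on $\Oo_i$, and extend
it by that constant. Since $S_i$ has compact sublevel sets, $T_i\in C^1(\R^n)$.
It is positive definite and satisfies $T_i\ge\min\{V,\ell+1\}$. In particular,
$T_i>\ell$ on $\partial\D$.

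Choose $0<r<c\le b$ such that $T_i=2V_0$ and $\kappa_i=\kappa_0$ on
$\{V_0\le c\}$ for all $i$. The functions
\[
 \frac{\log(T_i/(2V_0))}{s_r}\qquad\text{and}\qquad
 \frac{\kappa_i-\kappa_0}{s_r},
\]
set to zero on $\{V_0\le c\}$, are respectively $C^1$ and continuous on $\R^n$.
By Lemma~\ref{lem:uat}, there are heads with this $r$ for which $H_{\theta_i}$
is arbitrarily close to $T_i$ on $\D$ together with first derivatives, and
$\kappa_{\theta_i}$ is uniformly close to $\kappa_i$ on $\D$.

For sufficiently accurate heads, \eqref{eq:boundary} holds,
$\Omega_{\theta_i}\subset\{T_i\le\ell+1/2\}$, and
$H_{\theta_i}\le V+\varepsilon$ on $K_i$. The set
$\{T_i\le\ell+1/2,\ V_0\ge r\}$ is a compact subset of $\Oo_i\setminus\{0\}$,
and $T_i=S_i$ near it. The left-hand side of \eqref{eq:super} has a negative
maximum on this set, so \eqref{eq:shell} also holds for sufficiently accurate
heads.

Every head is thus certified, and $K_i\subset\Omega_{\theta_i}$.
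Proposition~\ref{prop:verification} gives the second inclusion in
\eqref{eq:sandwich}. If $V(x)\le\ell-\varepsilon$, a minimizing head has
$H_{\theta_i}(x)\le V(x)+\varepsilon\le\ell$, so $x\in\Omega_{\theta_i}$. The
same proposition then gives \eqref{eq:uniform}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Zubov1964}
V.~I. Zubov, \emph{Methods of A.~M. Lyapunov and Their Application}.
Noordhoff, 1964.

\bibitem{VannelliVidyasagar1985}
A.~Vannelli and M.~Vidyasagar, ``Maximal Lyapunov functions and domains of
attraction for autonomous nonlinear systems,'' \emph{Automatica}, vol.~21,
pp.~69--80, 1985.

\bibitem{Liu2026}
J.~Liu, ``Universal approximation of maximal Lyapunov functions with anchored
neural networks,'' arXiv:2608.17290, 2026.

\bibitem{CamilliGrueneWirth2008}
F.~Camilli, L.~Gr\"une, and F.~Wirth, ``Control Lyapunov functions and Zubov's
method,'' \emph{SIAM J. Control Optim.}, vol.~47, pp.~301--326, 2008.

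\bibitem{CLSS1997}
F.~H. Clarke, Yu.~S. Ledyaev, E.~D. Sontag, and A.~I. Subbotin, ``Asymptotic
controllability implies feedback stabilization,'' \emph{IEEE Trans. Autom.
Control}, vol.~42, pp.~1394--1407, 1997.

\bibitem{AnconaBressan2007}
F.~Ancona and A.~Bressan, ``Nearly time optimal stabilizing patchy feedbacks,''
\emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, vol.~24, pp.~279--310,
2007.

\bibitem{KunischWalter2021}
K.~Kunisch and D.~Walter, ``Semiglobal optimal feedback stabilization of
autonomous systems via deep neural network approximation,'' \emph{ESAIM Control
Optim. Calc. Var.}, vol.~27, 2021.

\bibitem{NakamuraZimmererEtAl2022}
T.~Nakamura-Zimmerer, Q.~Gong, and W.~Kang, ``Neural network optimal feedback
control with guaranteed local stability,'' arXiv:2205.00394, 2022.

\bibitem{KunischVasquez2023}
K.~Kunisch and D.~V\'asquez-Varas, ``Smooth approximation of feedback laws for
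infinite horizon control problems with non-smooth value functions,''
arXiv:2312.11981, 2023.

\bibitem{McEneaney2006}
W.~M. McEneaney, \emph{Max-Plus Methods for Nonlinear Control and Estimation}.
Birkh\"auser, 2006.

\bibitem{KunischVasquez2026}
K.~Kunisch and D.~V\'asquez-Varas, ``Structure preserving approximation of
semiconcave functions,'' arXiv:2602.07770, 2026.

\bibitem{TangHauser2019}
G.~Tang and K.~Hauser, ``Discontinuity-sensitive optimal control learning by
mixture of experts,'' in \emph{Proc. IEEE Int. Conf. Robotics and Automation},
2019.

\bibitem{Farber2003}
M.~Farber, ``Topological complexity of motion planning,'' \emph{Discrete
Comput. Geom.}, vol.~29, pp.~211--221, 2003.

\bibitem{BaryshnikovShapiro2014}
Yu.~Baryshnikov and B.~Shapiro, ``How to run a centipede: A topological
perspective,'' in \emph{Geometric Control Theory and Sub-Riemannian Geometry}.
Springer, 2014.

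\bibitem{MillerPengXu2013}
G.~L. Miller, R.~Peng, and S.~C. Xu, ``Parallel graph decompositions using
random shifts,'' in \emph{Proc. ACM Symp. Parallelism in Algorithms and
Architectures}, 2013, pp.~196--203.

\bibitem{HornikEtAl1990}
K.~Hornik, M.~Stinchcombe, and H.~White, ``Universal approximation of an
unknown mapping and its derivatives using multilayer feedforward networks,''
\emph{Neural Networks}, vol.~3, pp.~551--560, 1990.

\bibitem{Lukes1969}
D.~L. Lukes, ``Optimal regulation of nonlinear dynamical systems,'' \emph{SIAM
J. Control}, vol.~7, pp.~75--100, 1969.

\bibitem{GaoEtAl2013}
S.~Gao, S.~Kong, and E.~M. Clarke, ``dReal: An SMT solver for nonlinear
theories over the reals,'' in \emph{Proc. Int. Conf. Automated Deduction},
2013, pp.~208--214.

\bibitem{HurewiczWallman1941}
W.~Hurewicz and H.~Wallman, \emph{Dimension Theory}. Princeton Univ. Press,
1941.

\bibitem{SontagSussmann1980}
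E.~D. Sontag and H.~J. Sussmann, ``Remarks on continuous feedback,'' in
\emph{Proc. IEEE Conf. Decision and Control}, 1980, pp.~916--921.

\bibitem{Brockett1983}
R.~W. Brockett, ``Asymptotic stability and feedback stabilization,'' in
\emph{Differential Geometric Control Theory}. Birkh\"auser, 1983,
pp.~181--191.

\bibitem{CannarsaSinestrari2004}
P.~Cannarsa and C.~Sinestrari, \emph{Semiconcave Functions, Hamilton--Jacobi
Equations, and Optimal Control}. Birkh\"auser, 2004.

\bibitem{Cesari1983}
L.~Cesari, \emph{Optimization---Theory and Applications}. Springer, 1983.

\bibitem{Vinter2000}
R.~Vinter, \emph{Optimal Control}. Birkh\"auser, 2000.

\bibitem{Federer1969}
H.~Federer, \emph{Geometric Measure Theory}. Springer, 1969.

\end{thebibliography}

\end{document}
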